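# Predictive Output Path Following: A Short Proof of the Convergence Theorem under a Necessary Continuity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convergence theorem of Faulwasser and Findeisen for predictive output path following with terminal regions and end penalties. We give a short, self-contained proof based on one fact: the cost incurred in a single sampling interval tends to zero. The original hypotheses yield recursive feasibility, constraint satisfaction and convergence of the path parameter. Under these hypotheses, the path error converges if and only if the closed-loop output is uniformly continuous. This holds for bounded states, which the original analysis takes to be automatic, and we derive it from conditions on the system data. A smooth example shows that the condition cannot be omitted, so the theorem as printed requires a correction.

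## I. Introduction

In path following, the output of a system has to approach a geometric curve and travel along it, while the timing is left to the controller. Nonlinear model predictive control suits this task because it chooses input and timing together and respects constraints. Faulwasser and Findeisen [1] developed such a model predictive path-following control (MPFC) scheme. Their main result, [1, Theorem 1], states that a compact terminal region and a matching end penalty guarantee convergence.

The proof in [1] follows the continuous-time theory for set-points [2], [3]. It obtains a decrease of the optimal value as in [3, Lemma 5]. It then introduces a second value function between sampling instants and bounds an integral over the whole closed loop as in [3, Lemma 6]. Finally, it invokes Barbalat's lemma in the form of [4, Lemma 4]. This last step needs control of how fast the error varies. In [1, Sec. III-B and Remark 6] the states are said to be bounded because every prediction ends in the compact terminal region. That inference is not valid in general, since a nonlinear system may reach a compact set in fixed time from arbitrarily far away.

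The present note gives a direct proof. We show that the cost of one sampling interval tends to zero, and we read both convergence statements off that interval. No second value function, infinite-horizon integral or auxiliary lemma is needed. The path parameter converges by monotonicity alone, so no bounds on its derivatives are needed either.

The ingredients are classical. Prolonging the optimal prediction by a terminal input, and concluding that the stage cost vanishes, is the usual discrete-time argument [5]. That a uniformly continuous function has no thin peaks is the idea behind Barbalat's lemma [6]; see [7] for a direct and quantitative treatment.

Our statement departs from the printed one in one respect. **Read literally, [1, Theorem 1] is false**, as we show by an example. We prove all its conclusions except path convergence under the printed hypotheses. We prove path convergence under a further condition that is necessary as well as sufficient, and that follows from the boundedness asserted in [1]. Hence the result covers every closed loop for which the printed conclusion is true.

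Section II recalls the problem. Section III contains the scheme, the theorem and its complete proof. The next two sections are not needed for that proof: Section IV gives conditions on the system data that ensure uniform continuity, and Section V presents the counterexample.

### Notation

The Euclidean norm is $\|\cdot\|$. We write $\mathcal{PC}(\mathcal U)$ for the piecewise continuous, right continuous functions with values in $\mathcal U$; they have one-sided limits everywhere. A function $\psi:[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and $\psi(0)=0$. References to [1] concern its arXiv version.

## II. Path-following Problems

The plant is

$$\dot x=f(x)+G(x)u,\qquad y=h(x),\qquad x(0)=x_0, \tag{1}$$

with continuously differentiable maps $f,G,h$ on $\mathbb R^{n_x}$. States are restricted to a closed set $\mathcal X$ and inputs to a compact set $\mathcal U$. The path is $\mathcal P=p([\theta_0,\theta_1])$, where $p:\mathbb R\to\mathbb R^{n_y}$ is a regular $\mathcal C^1$ curve. The path error is $e=y-p(\theta)$.

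**Problem 1 (Constrained output path following).** *Generate $u(t)$ and $\theta(t)$ with the following properties:*

- *i) Path convergence: $e(t)\to0$ as $t\to\infty$.*
- *ii) Convergence on path: $\dot\theta(t)\ge0$ and $\theta(t)\to\theta_1$.*
- *iii) Constraint satisfaction: $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$.*

The path parameter obeys the timing law

$$\theta^{(\hat r)}=v,\qquad z=(\theta,\dot\theta,\dots,\theta^{(\hat r-1)})\in\mathcal Z:=[\theta_0,\theta_1]\times[0,\infty)\times\mathbb R^{\hat r-2}. \tag{2}$$

Here $\hat r\ge2$, and the virtual input $v$ takes values in a compact set $\mathcal V\subset\mathbb R$ with $0$ in its interior.

## III. Model Predictive Path-following Control

### A. Predictive Control Scheme

Fix a sampling time $\delta>0$ and a horizon $T>\delta$, and put $t_k=k\delta$. At time $t_k$ the scheme of [1] solves the optimal control problem (OCP)

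$$\min_{(\bar u,\bar v)\in\mathcal{PC}(\mathcal U\times\mathcal V)}\ J=\int_{t_k}^{t_k+T}F(\bar e,\bar\theta,\bar u,\bar v)\,d\tau+E\big(t_k+T,\bar x(t_k+T),\bar z(t_k+T)\big). \tag{3}$$

The prediction $(\bar x,\bar z)$ solves (1), (2) from $(x(t_k),z(t_k))$. It has to stay in $\mathcal X\times\mathcal Z$ and end in a terminal region $\mathcal E\subset\mathcal X\times\mathcal Z$. On $[t_k,t_{k+1}]$ the closed loop follows an optimal prediction. As in [1], the minimum is assumed to be attained whenever the OCP is feasible.

### B. Convergence Conditions

The following four assumptions, and conditions i)–iii) of the theorem, are the hypotheses of [1, Theorem 1].

**Assumption 1 (System dynamics).** *The maps $f$ and $G$ are locally Lipschitz.*

**Assumption 2 (System trajectories).** *Each $x_0\in\mathcal X$ and $u\in\mathcal{PC}(\mathcal U)$ generate a solution of (1) on $[0,\infty)$, absolutely continuous on compact intervals.*

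**Assumption 3 (Path and state constraints).** *The path $\mathcal P$ lies in the interior of $h(\mathcal X)$.*

**Assumption 4 (Cost function).** *The function $F$ is continuous, and $F(e,\theta,u,v)\ge\psi(\|(e,\theta-\theta_1)\|)$ for some $\psi$ of class $\mathcal K$.*

**Theorem 1 (Convergence of MPFC).** *Let Assumptions 1–4 and the following conditions hold:*

- *i) The set $\mathcal E$ is compact, and $E$ is $\mathcal C^1$ and nonnegative.*
- *ii) For each $t\ge0$ and each state in $\mathcal E$ at time $t$, some input in $\mathcal{PC}(\mathcal U\times\mathcal V)$ keeps the solution in $\mathcal E$ on $[t,t+\delta]$ and achieves there*

$$\frac{d}{d\tau}E(\tau,x(\tau),z(\tau))+F(e(\tau),\theta(\tau),u(\tau),v(\tau))\le0. \tag{4}$$

- *iii) OCP (3) is feasible at $t_0=0$.*

*Then (3) is feasible at every $t_k$, and the closed loop satisfies parts ii) and iii) of Problem 1. It satisfies part i) if and only if $y(\cdot)$ is uniformly continuous on $[0,\infty)$. In particular, the scheme solves Problem 1 whenever $x(\cdot)$ is bounded.*

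*Proof.* Let $V_k$ be the optimal value at $t_k$, and let $\ell_k$ be the integral of $F$ along the closed loop over $[t_k,t_{k+1}]$.

*Step 1 (Feasibility and vanishing cost).* Suppose (3) is feasible at $t_k$. Prolong the optimal prediction by $\delta$, using the input from condition ii). The prolonged trajectory obeys all constraints and ends in $\mathcal E$. By integration of (4), its running cost plus end penalty is at most $V_k$. Cut it at $t_{k+1}$. The first piece costs $\ell_k$, and the second is feasible at $t_{k+1}$. Hence

$$0\le\ell_k\le V_k-V_{k+1}.$$

By induction the closed loop exists for all times. It consists of pieces of feasible predictions, so $x\in\mathcal X$, $u\in\mathcal U$ and $z\in\mathcal Z$. The sequence $V_k\ge0$ is nonincreasing and thus converges. Therefore $\ell_k\to0$.

*Step 2 (Convergence on path).* Since $z\in\mathcal Z$, we have $\dot\theta\ge0$ and $\theta\le\theta_1$. Assumption 4 thus gives $\ell_k\ge\delta\,\psi(\theta_1-\theta(t_{k+1}))$. So $\theta(t)$ increases to $\theta_1$.

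*Step 3 (Path convergence).* A continuous function on $[0,\infty)$ with a finite limit is uniformly continuous. This applies to $p(\theta(\cdot))$, so $y$ is uniformly continuous exactly when $e$ is. It also applies to $e$ if $e\to0$, which proves necessity.

Conversely, let $e$ be uniformly continuous and let $\varepsilon>0$. Choose $\eta\in(0,\delta]$ such that $\|e(s)-e(t)\|\le\varepsilon$ whenever $|s-t|\le\eta$. If $\|e\|\ge2\varepsilon$ somewhere in $[t_k,t_{k+1}]$, then $\|e\|\ge\varepsilon$ on a subinterval of length $\eta$, and so $\ell_k\ge\eta\,\psi(\varepsilon)$. This is possible for only finitely many $k$. Hence $e(t)\to0$.

Finally, if $x$ is bounded, so is $\dot y=Dh(x)(f(x)+G(x)u)$, and $y$ is uniformly continuous. ∎

**Remark 1 (Hypotheses used).** The proof needs neither Assumption 3 nor compactness of $\mathcal E$. It applies unchanged to $\dot x=f(x,u)$ with $f$ continuous and locally Lipschitz in $x$. The cost $F$ may also depend on $t$, $x$ and $z$, provided the lower bound in Assumption 4 is kept.

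### C. Extension to Velocity Assignment

In the second problem of [1], part ii) of Problem 1 is replaced by $\dot\theta(t)-\dot\theta_{ref}(t)\to0$. Let the profile $\dot\theta_{ref}$ be continuous, and put $w=(e,\dot\theta-\dot\theta_{ref})$.

**Theorem 2 (Velocity assignment).** *Let $\mathcal Z=\mathbb R^{\hat r}$, and let $F$ be a continuous function of $(t,e,\dot\theta,u,v)$ with $F\ge\psi(\|w\|)$ for some $\psi$ of class $\mathcal K$. Let Assumptions 1–2 and conditions i)–iii) of Theorem 1 hold for this cost, where $\mathcal E$ need not be compact. Then the OCP is feasible at every $t_k$ and the constraints are satisfied. Moreover, $w(t)\to0$ if and only if $w$ is uniformly continuous.*

*Proof.* Step 1 is unchanged. Step 3, with $w$ in place of $e$, gives the equivalence. ∎

## IV. Conditions on the System Data

Uniform continuity of the output can often be checked without knowing the closed loop. The second criterion below supplies a hypothesis under which the boundedness claim of [1] is correct. It is a time-reversed, input-affine variant of the bounded reachability result of Lin, Sontag and Wang [8, Proposition 5.1]. We include a proof by the standard weak compactness argument.

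**Proposition 1 (Sufficient conditions).** *Under the hypotheses of Theorem 1, the MPFC scheme solves Problem 1 in each of the following cases:*

- *a) The function $Dh(x)(f(x)+G(x)u)$ is bounded on $\mathcal X\times\mathcal U$.*
- *b) For every $(\xi,\zeta)\in\mathcal E$ and every measurable $u:[0,T]\to\operatorname{conv}\mathcal U$, the solution of $\dot x=f(x)+G(x)u$ with $x(T)=\xi$ exists on all of $[0,T]$.*

*Proof.* In case a) the output is Lipschitz in time.

In case b) it suffices to bound the optimal predictions $(x_k,u_k)$, shifted to $[0,T]$. Suppose that $\max_t\|x_k(t)\|\to\infty$ along a subsequence. Since $\mathcal E$ and $\mathcal U$ are compact, we may assume that $x_k(T)\to\xi$ with $(\xi,\zeta)\in\mathcal E$ for some $\zeta$, and that $u_k\to\hat u$ weakly in $L^2$. Closed convex sets are weakly closed, so $\hat u$ takes values in $\operatorname{conv}\mathcal U$. Let $\hat x$ be the solution given by b) for $\xi$ and $\hat u$. Then

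$$\rho_k:=\|x_k(T)-\xi\|+\max_{t\in[0,T]}\Big\|\int_t^TG(\hat x)(u_k-\hat u)\,d\tau\Big\|\to0,$$

because the integrals tend to zero for each $t$ and have a common Lipschitz constant in $t$.

Take a ball containing all points within distance $1$ of $\hat x([0,T])$. Let $\lambda$ be a Lipschitz constant of $f(\cdot)+G(\cdot)u$ on this ball, valid for all $u\in\mathcal U$. As long as $\|x_k-\hat x\|\le1$ on $[t,T]$,

$$\|x_k(t)-\hat x(t)\|\le\rho_k+\lambda\int_t^T\|x_k-\hat x\|\,d\tau .$$

Gronwall's inequality bounds the left side by $\rho_k\exp(\lambda T)$, which is less than $1$ for large $k$. By continuity this bound then holds on all of $[0,T]$, a contradiction. ∎

Case a) covers every compact $\mathcal X$. It also covers the robot of [1, Sec. V], where $\mathcal X$ is unbounded but $\dot y$ is the constrained joint velocity. Case b) covers all systems in which $f$ and $G$ grow at most linearly.

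## V. Example: Failure of Path Convergence

We now show that the printed hypotheses alone are not sufficient. In the example, each prediction returns to the terminal region late in the horizon, so the closed loop never begins the return.

**Proposition 2 (Counterexample).** *There are smooth data satisfying Assumptions 1–4 and conditions i)–iii) of Theorem 1 with the following property. At each sampling instant the OCP has a minimizer, unique up to null sets, and $|e(t_k)|=2$ for all $k\ge1$.*

*Proof.* Choose a smooth function $\varphi:\mathbb R\to[-2,2]$ with

$$\varphi(0)=0,\qquad\varphi(n)=2(-1)^n\quad(n=1,2,\dots),\qquad\int_{\mathbb R}\varphi^2\le1 .$$

Bumps supported in $|a-n|\le2^{-n-3}$ achieve this. Let $x=(a,b,c)$ with $x_0=(0,1,6)$, and

$$\dot a=1-u\exp(a),\qquad\dot b=-b,\qquad\dot c=b(u-2)-\varphi(a)^2,\qquad y=\varphi(a). \tag{5}$$

Take $\mathcal X=\mathbb R^3$, $\mathcal U=[0,2]$, $\mathcal V=[-1,1]$, $\delta=1$ and $T=2$. The path is $p(\theta)=\theta$ on $[-1,0]$, with $\hat r=2$ and $z(0)=0$. Let $F=e^2+\theta^2$. Let $E$ be a smooth nonnegative function of $c$ that vanishes at $0$ and equals $c$ for $c\ge1$. Finally, put

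$$\mathcal E=\{(x,z)\mid a=0,\ 0\le b\le1,\ 1+b\le c\le6,\ z=0\}.$$

*Step 1 (Hypotheses).* We have $\dot a\le1$ always, and $\dot a\ge-1$ for $a\le0$. So solutions exist for all future times, which is Assumption 2. Assumptions 1, 3, 4 and condition i) are immediate. In $\mathcal E$, the input $(u,v)=(1,0)$ keeps $a=0$ and $z=0$ and gives $\dot c=\dot b=-b$. Thus $\mathcal E$ is invariant, and the left side of (4) equals $-b\le0$. This is condition ii). Condition iii) is the case $k=0$ of the next step.

*Step 2 (A feasible input).* The constraint $z\in\mathcal Z$ forces $z\equiv0$ and $v\equiv0$. Assume inductively that $u=0$ has been applied on $[0,k)$. Put $N=k+2$, and extend each candidate input by zero to $[0,N]$. The variable $r=\exp(-a)$ obeys $\dot r=u-r$ with $r(0)=1$. So $a(N)=0$ is equivalent to

$$\int_k^N\exp(\tau)\,u(\tau)\,d\tau=\exp(N)-1. \tag{6}$$

Let $\sigma=\ln\big((\exp(N)+1)/2\big)$, so that $k+1<\sigma<N$. Let $u^\star=0$ before $\sigma$ and $u^\star=2$ from $\sigma$ on. This input satisfies (6).

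Before $\sigma$ we have $\dot a=1$. Afterwards $r$ increases to $1$, so $a\ge0$ and $\dot a\le-1$. Substituting $a$ for $\tau$ in each phase gives $\int_0^N\varphi(a)^2d\tau\le2$. Since $b(\tau)=\exp(-\tau)$, also $0\le\int_0^Nb\,(2-u^\star)\,d\tau\le2$. Hence $2\le c(N)\le6$, and $u^\star$ is feasible.

*Step 3 (Optimality).* For every feasible $u$, (5) yields

$$J(u)=\int_k^N\varphi(a)^2d\tau+c(N)=c(k)+\int_k^N\exp(-\tau)(u-2)\,d\tau .$$

Since both $u$ and $u^\star$ satisfy (6),

$$J(u)-J(u^\star)=\int_k^N\big(\exp(-\tau)-\exp(\tau-2\sigma)\big)(u-u^\star)\,d\tau. \tag{7}$$

Before $\sigma$, the first factor is positive and the second is nonnegative. After $\sigma$, the first is negative and the second is nonpositive. So $u^\star$ is the unique minimizer.

It vanishes on $[k,k+1)$, which completes the induction. The closed loop therefore has $u\equiv0$, $a(t)=t$ and $e(t)=\varphi(t)$. ∎

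**Remark 2 (Two-sided solutions).** Reading Assumption 2 as existence on all of $\mathbb R$ does not repair the printed theorem. Use the input $(u,q)$ from the compact set $\{u\in\{0,1,2\},\ q\in\mathbb R^2,\ \|q\|=u\}$. Replace the first equation of (5) by

$$\dot a=1-\mu\exp(a),\qquad\mu=q_1\cos a+q_2\sin a\le u .$$

The choice $q=u(\cos a,\sin a)$ reproduces the terminal motion and the motion under $u^\star$. For feasible inputs, (6) and (7) now hold with "$\ge$". Hence the closed loop is unchanged.

Yet no piecewise continuous input causes finite escape in either time direction. For $a\le0$ we have $|\dot a|\le3$. On a short one-sided neighborhood of any instant, $q$ is either zero or within $1/2$ of a fixed vector of norm at least $1$. In the first case $\dot a=1$. In the second there are arbitrarily large levels of $a$ at which $\dot a<0$ throughout the neighborhood, and others at which $\dot a>0$. These levels block forward and backward escape, respectively. That completeness can depend on the class of inputs is known; see [9, Proposition 5].

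## VI. Conclusions

The convergence analysis of the MPFC scheme reduces to the fact that the cost of one sampling interval tends to zero. Under the hypotheses of [1], monotonicity turns this into convergence of the path parameter. Path convergence follows exactly when the output is uniformly continuous. A compact terminal region does not ensure this by itself, but it suffices to add bounded output velocity or the backward existence condition of Proposition 1.
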